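# Event-triggered economic dispatch over attacked links: exponential convergence up to a sharp cut threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The event-triggered dispatch algorithm of Jin, Qiu and Weng converges exponentially when all links are secure and reliable. This paper determines how far that assumption can be relaxed. Costs are strongly convex, possibly nonsmooth and subject to generator limits. The network is fixed, synchronous and strongly connected, with arc connectivity $c_G$. Generators are honest and exchange real numbers along precomputed spanning trees. An attacker may replace the data held at the receiving end of any link by arbitrary values. If $f$ links per iteration are falsified on average, in bursts of any length, then exponential convergence to the exact optimum can be guaranteed deterministically if and only if $f<c_G/2$. The main theorem also covers jamming and background errors on all links at once. Its convergence factor is independent of the costs, and each packet contains a bounded number of scalars.

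**Keywords:** Economic dispatch problem; Event-triggered communication; False data injection; Exponential convergence; Arc connectivity

## 1. Introduction

The economic dispatch problem (EDP) asks for the cheapest way to share a given load among generators. In a distributed algorithm, each generator evaluates only its own cost and exchanges data with its neighbors. Such an algorithm should converge quickly, transmit rarely, and remain correct when the network is not trustworthy.

The first two goals have been studied extensively for reliable links. A distributed bisection method was given in [19], optimal first-order rates were obtained in [21], and a dynamic triggering rule was designed in [12]. Jin, Qiu and Weng [10, Theorem 1] proved exponential convergence of a discrete-time event-triggered algorithm. They assumed smooth, strongly convex costs, an undirected connected graph, and secure and reliable communication. They left fast dispatch over unreliable communication as future work.

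Several kinds of attack have been considered. Triggered dispatch under denial of service was studied in [13,20], and link failures in [4]. In those models, messages disappear but are not forged. In [2], injected signals were estimated by an observer. In [17], robust statistics protected the uplinks of a central coordinator. Malicious agents were treated in [18], with convergence to a neighborhood of the optimum.

The closest results for general graphs come from distributed computing. Edge connectivity $2f+1$ is needed against $f$ corrupted links [14], and it suffices when at most $f$ links are corrupted *in every round* [7]. When the attacker can save its budget for later bursts, the compilers of [7,9] determine the tolerable rate only up to constant or logarithmic factors. Those compilers handle arbitrary protocols with short binary messages. This paper treats the EDP with real-valued messages, as in [10], and finds the exact constant.

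The contributions are as follows. They concern strongly convex costs and honest, synchronized generators on a fixed strongly connected digraph with precomputed trees.

1. An event-triggered algorithm converges exponentially whenever $\rho_1+\rho_2<1$. Here $\rho_1$ measures an attack with unbounded bursts, and $\rho_2$ measures a background attack with bounded bursts on every link (Theorem 1).
2. No deterministic algorithm can guarantee convergence when $\rho_1+\rho_2\ge1$. In particular, the threshold is $c_G/2$ falsified links per iteration (Theorem 2 and Corollary 1).
3. The attack levels need not be known if $O(\log k)$ scalars per link are allowed at iteration $k$ (Corollary 2).

The design uses bisection [19], backtracking search on a tree [6], majority counters [1], the advance-or-retreat principle of [15], and disjoint branchings [5]. For one questioner and one liar, the threshold $1/2$ is classical [16]. The new step is a report that makes progress even when the generators disagree. It removes the need for a handshake, so each attacked message is charged only once.

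Section 2 gives preliminaries and the model. Section 3 contains the algorithm and its analysis. Section 4 works out an example, and Section 5 concludes.

**Notation.** $\mathbf R$ is the real line. In a rooted tree, $d(z,z')$ is the distance between two points and $|z|$ is the distance from the root.

## 2. Preliminaries and problem formulation

### 2.1. Graph theory

The network is a digraph $G=(V,E)$ with $V=\{1,\dots,n\}$ and $n\ge2$. An undirected edge counts as two opposite arcs. The *arc connectivity* $c_G$ is the least number of arcs leaving a nonempty proper subset of $V$. For an undirected graph it is the edge connectivity.

An *out-tree* is a spanning tree directed away from node 1, and an *in-tree* is one directed toward node 1. The *height* of such a tree is the length of its longest directed path.

### 2.2. Useful lemmas

**Lemma 1** (Edmonds [5]). *If every nonempty subset of $V\setminus\{1\}$ is entered by at least $c$ arcs, then $G$ contains $c$ arc-disjoint out-trees.*

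Fix an integer $1\le c\le c_G$. Applying Lemma 1 to $G$ and to its reverse gives $c$ arc-disjoint out-trees and $c$ arc-disjoint in-trees. An arc may lie in one tree of each kind. Let $h\le n-1$ be the largest of their heights. For $c=1$, shortest paths make $h$ at most the diameter.

Next consider any rooted tree whose edges are segments of unit length. Distinguish one infinite path from the root, called the *true ray*. Let $\mu(z)$ be the length shared by this ray and the path from the root to $z$. The *score* of $z$ is

$$b(z)=2\mu(z)-|z|\le\mu(z).$$

Up to sign, $b$ is the Busemann function of the ray. To *move $z$ by $s$ toward $z'$* means to travel a distance $\min\{s,d(z,z')\}$ along the path from $z$ to $z'$.

**Lemma 2.** *The score is 1-Lipschitz. If $x$ lies on the path from $z$ to $z'$, then*

$$b(x)=\min\{b(z)+d(z,x),\ b(z')+d(z',x)\}.\tag{1}$$

*In particular, moving $z$ by $s$ toward $z'$ gives a score of at least $\min\{b(z)+s,\ b(z')\}$.*

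**Proof.** For any finite set of points, choose $o$ far enough along the true ray that $b(\cdot)=|o|-d(\cdot,o)$ on that set. This gives the Lipschitz property and hence "$\le$" in (1). The point $x$ lies on the path from $z$ to $o$ or on the path from $z'$ to $o$, which gives equality. The last assertion follows from (1). ∎

A pair $(p,r)$ *encloses* a finite set $Z$ if

$$d(p,z)\le r\ \text{ for all }z\in Z,\qquad b(p)\ge\min_{z\in Z}b(z)+r.\tag{2}$$

Thus $(z,0)$ encloses $\{z\}$. Two pairs $(p,r)$ and $(p',r')$ are *merged* as follows. If $d(p,p')\le|r-r'|$, keep a pair with the larger radius. Otherwise put $r''=(d(p,p')+r+r')/2$, and let $p''$ be $p$ moved by $r''-r$ toward $p'$. Merging requires no knowledge of the true ray.

**Lemma 3.** *If $(p,r)$ encloses $Z$ and $(p',r')$ encloses $Z'$, their merge encloses $Z\cup Z'$.*

**Proof.** In the first case, the larger ball contains the smaller one, and enlarging the set can only decrease the minimum in (2). In the second case, $d(p,p'')=r''-r$ and $d(p',p'')=r''-r'$. The triangle inequality gives the first condition in (2), and (1) gives the second. ∎

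### 2.3. Problem formulation

The problem is

$$\min\ \sum_{i=1}^nC_i(P_i)\qquad\text{s.t.}\quad\sum_{i=1}^nP_i=P_D,\quad P_i\in\Omega_i,\tag{3}$$

where only generator $i$ knows $C_i$ and $\Omega_i$.

**Assumption 1.** Each $\Omega_i$ is a nonempty closed interval, possibly $\mathbf R$. Each $C_i$ is continuous and $\sigma$-strongly convex on $\Omega_i$, with $\sigma>0$. The load $P_D$ is an interior point of $\Omega_1+\dots+\Omega_n$.

**Assumption 2.** The digraph is strongly connected. The nodes share the iteration counter, know their own arcs in the $2c$ trees and the design parameters, and follow the algorithm. Node 1 knows $P_D$.

Generator $i$ evaluates its supply function

$$s_i(\lambda)=\arg\min_{P\in\Omega_i}\{C_i(P)-\lambda P\}.$$

This function is nondecreasing and $1/\sigma$-Lipschitz, and it tends to the ends of $\Omega_i$ as $\lambda\to\pm\infty$. Put $S=\sum_is_i$. Then $\lambda^*=\min\{\lambda:S(\lambda)\ge P_D\}$ exists and satisfies $S(\lambda^*)=P_D$. The solution of (3) is $P_i^*=s_i(\lambda^*)$. Moreover,

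$$\alpha<\lambda^*\le\beta\iff S(\alpha)<P_D\le S(\beta),\tag{4}$$

where a condition at an infinite endpoint is omitted.

At iteration $k$, the tail of arc $e$ offers some data and the head holds a copy. The *attack cost* is

$$a_e(k)=\begin{cases}0,&\text{if the copy is correct},\\1,&\text{if the arc is jammed and the head knows this},\\2,&\text{otherwise, in which case the arc is called falsified}.\end{cases}$$

The attacker knows all costs and states, and may choose false data arbitrarily.

**Assumption 3.** There are numbers $u_e(k),g_e(k)\ge0$ with $a_e(k)\le u_e(k)+g_e(k)$, and constants $\rho_1,\rho_2,A,\zeta\ge0$, such that

$$\sum_{t<k}U(t)\le\rho_1ck+A,\qquad\sum_{k\le t<k'}g_e(t)\le\rho_2(k'-k)+\zeta\tag{5}$$

for all arcs $e$ and all $0\le k\le k'$. Here $U(t)$ is the sum of the $c$ largest numbers among the $u_e(t)$.

The first budget can be saved and spent in arbitrarily long bursts. Only $c$ arcs are charged to it, even when every arc is attacked. The second budget is a duration condition of the type used in [3], and it is available on all arcs simultaneously. Reliable communication is the case $\rho_1=\rho_2=A=\zeta=0$.

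### 2.4. Event-triggered communication mechanism

Time is divided into blocks of $\ell$ iterations. Write $k=m\ell+t$ with $0\le t<\ell$.

The transmitted variables are *opinions*. An opinion is either empty or a pair $(v,w)$, consisting of a value $v$ and an integer weight $w\ge1$. Opinions form a rooted tree: the empty opinion is the root, and each value $v$ has its own ray $(v,1),(v,2),\dots$. If the ray of $v^*$ is the true ray, then $(v,w)$ has score $w$ for $v=v^*$ and score $-w$ otherwise.

Each tree arc carries one opinion $X(t)$ for each tree containing it. The prediction $\tilde X(t)$ is empty if $t=0$ or if $X(t-1)$ is empty. It is $(v,w+1)$ if $X(t-1)=(v,w)$. The trigger function is

$$F(t)=d\big(X(t),\tilde X(t)\big).$$

Fix a refresh period $\tau\in\{1,\dots,\ell\}$. The tail sends a packet containing the arc's opinions when $F(t)>0$ for one of them, or when $t$ is a positive multiple of $\tau$. For $\tau=\ell$, all packets are event-triggered.

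When no packet arrives, the head applies the prediction rule to its own copy. A malformed opinion is read as empty. After detected jamming, the copy is marked as jammed until the next packet or block. Zeno behavior cannot occur in discrete time.

Call a pair $(e,k)$ a *tampered slot* if a packet is altered, deleted, inserted or jammed there. A late packet is a deletion followed by an insertion. Without tampering, all copies are correct. An untampered refresh or block start restores a copy, so **each tampered slot adds at most $2\tau$ to the total attack cost**. For $\tau=1$, only tampered slots have positive cost.

## 3. Algorithm design and convergence analysis

### 3.1. Distributed discrete-time event-triggered algorithm

The *price tree* $\mathcal T$ is a binary tree with unit edges whose vertices are intervals. Its root is $\mathbf R$. Each vertex is divided into two children at a *split point*, which belongs to the left child:

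| Vertex | $\mathbf R$ | $(\alpha,\infty)$ | $(-\infty,\beta]$ | $(\alpha,\beta]$ |
|---|---|---|---|---|
| Split point | $0$ | $2\alpha+1$ | $2\beta-1$ | $(\alpha+\beta)/2$ |

The true ray consists of the intervals containing $\lambda^*$. Thus (4), applied to the lower vertex of an edge, decides whether that edge is on the true ray. For a point $z\in\mathcal T$, let $N(z)$ be the nearest vertex, with ties broken toward the root.

Generator $i$ keeps a position $z_i\in\mathcal T$ and starts with an output $P_i(0)\in\Omega_i$. Node 1 also keeps a *guide point* $z_0\in\mathcal T$ and an *order* $(I,\theta)$, where $I$ is a vertex and $\theta\in[0,1]$. Initially all points are at the root and the order is $(\mathbf R,0)$. These quantities change only at the ends of blocks. Put $W=\ell-h$. In each block, (A) and (B) run on all $2c$ trees in parallel, followed by (C) and (D).

**(A) Values.** On an out-tree, node 1 has the value $(z_0,I,\theta)$, and every other node forwards its incoming value.

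On an in-tree, a value is a *report* $(p,r,\Sigma)$, where $\Sigma$ is a table of powers at no more than three prices. Node $i$ starts from $(z_i,0,\Sigma_i)$. The table $\Sigma_i$ lists $s_i$ at the split point and the finite endpoints of $N(z_i)$. The node combines this report with its incoming reports in a fixed order. It merges the pairs $(p,r)$, keeps the prices common to the tables, and adds the powers at those prices.

**(B) Filters.** In each tree, the head of an arc $e=(j,i)$ keeps an opinion $R_e$, with $R_e(0)$ empty. Given its copy $\hat X_j(t)$ of the opinion of node $j$, it sets

$$R_e(t+1)=\begin{cases}R_e(t),&\text{if $e$ is jammed},\\R_e(t)\text{ moved by 1 toward }\hat X_j(t),&\text{otherwise}.\end{cases}\tag{6}$$

The opinion $X_i(t)$ is empty if one of its incoming filters in that tree is empty. Otherwise its value is computed by (A) from the values of those filters, and its weight is their smallest weight. A node with no incoming arc in the tree uses weight $t+1$.

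**(C) Moves.** For $q=1,\dots,c$ in turn, node $i$ reads its final opinion $X_i(\ell)$ on the $q$th out-tree. If the weight is $w$, it moves $z_i$ by

$$\frac{\min\{w,W\}}{8cW}\tag{7}$$

toward the guide point in that opinion. An empty opinion causes no move.

In the same way, node 1 moves $z_0$ toward the *targets* of its $c$ final in-tree opinions. The target of a report $(p,r,\Sigma)$ is defined as follows.

- If $r\ge1/4$, the target is $p$.
- If $r<1/4$, travel a distance $1/4$ from $p$, going up on edges off the true ray and down on the true ray. Edges are classified by (4), with $\Sigma$ in place of $S$. If the table does not determine such a path, the target is $p$.

**(D) Dispatch.** Node $i$ adopts the order $(I,\theta)$ in its final opinion on the first out-tree, provided that this opinion is nonempty and $d(I,z_i)\le1$. Otherwise it adopts $(N(z_i),0)$. Its output throughout the next block is

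$$\pi_i(I,\theta)=\begin{cases}(1-\theta)s_i(\alpha)+\theta s_i(\beta),&I=(\alpha,\beta]\text{ bounded},\\P_i(0),&I\text{ unbounded}.\end{cases}\tag{8}$$

Node 1 forms the next order from its final report on the first in-tree, and keeps the old order if there is no report. It takes $I=N(p)$. If $I=(\alpha,\beta]$ is bounded and

$$\theta=\frac{P_D-\Sigma(\alpha)}{\Sigma(\beta)-\Sigma(\alpha)}\tag{9}$$

is defined and lies in $[0,1]$, it uses this $\theta$. Otherwise it uses $\theta=0$.

**Remark 1.** A point of $\mathcal T$ is described by two interval endpoints and an offset along an edge. Hence a packet contains $O(1)$ scalars, and a node stores $O(1)$ scalars per incident arc. No convexity or smoothness constant is used. Unlike the algorithm of [10], this algorithm uses routing trees, evaluates supply functions, and gives node 1 a coordinating role.

### 3.2. Convergence analysis

**Theorem 1.** *Let Assumptions 1–3 hold with $\eta=1-\rho_1-\rho_2>0$, and choose an integer $\ell\ge2h(1+\zeta)/\eta$. Put*

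$$\Lambda=1+|\lambda^*|,\qquad M_i=\max\big\{18\Lambda^2/\sigma,\ 6\Lambda|P_i(0)-P_i^*|\big\}.$$

*Then algorithm (A)–(D) has the following properties.*

*(i) For all $i$ and $k$, one has $P_i(k)\in\Omega_i$ and*

$$|P_i(k)-P_i^*|\le M_i\,2^{A/(4c\ell)}\,2^{-\eta k/(16\ell)}.\tag{10}$$

*(ii) In a block with no tampered slot, each arc carries at most $\lceil\ell/\tau\rceil+1$ packets. For $\tau=\ell$, this is at most two packets.*

*(iii) If no slot is ever tampered with and $\sum_iP_i(0)=P_D$, then $\sum_iP_i(k)=P_D$ for all $k$.*

**Proof.** *Step 1: the filters.* Fix one block and one tree, and measure time from the start of the block. The *true value* of a node is the value obtained by applying (A) along the tree without errors. Score $X_j$, and the filters that receive it, relative to the true value of node $j$.

Let $L_i$ be the length of the longest path in the tree that ends at $i$. Let $\bar u(t)$ be the largest $u_e(t)$ over the arcs of the tree, and put

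$$B(t)=(1-\rho_2)t-\sum_{t'<t}\bar u(t').$$

The claim is that

$$b(X_i(t))\ge B(t)-L_i(1+\zeta),\qquad0\le t\le\ell.\tag{11}$$

The proof is by induction on $L_i$. If $L_i=0$, the score is $t+1\ge B(t)$.

Let $L_i\ge1$. The score of $X_i(t)$ is at least the smallest score of its incoming filters. This is immediate if one filter is empty or all have true values. If a filter has a false value and weight $w$, then $X_i(t)$ has weight at most $w$, and hence score at least $-w$. It therefore suffices to prove the bound for each incoming filter $R_e$, where $e=(j,i)$ and $L_j\le L_i-1$.

At each time $t'$, at least one of the following holds:

$$b(R_e(t'+1))\ge b(R_e(t'))+1-a_e(t'),\tag{12}$$

$$b(R_e(t'+1))\ge b(X_j(t')).\tag{13}$$

For a correct copy, this is Lemma 2. A jammed filter does not move and a falsified filter moves by at most one, so (12) holds in those cases.

Let $t_0\le t$ be the largest time such that $t_0=0$ or (13) holds with $t'=t_0-1$. Since $B(0)=0$ and $B$ grows by at most one per step, the induction hypothesis gives

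$$b(R_e(t_0))\ge B(t_0)-1-L_j(1+\zeta).$$

Inequality (12) holds for $t_0\le t'<t$, and Assumption 3 gives

$$\sum_{t_0\le t'<t}(1-a_e(t'))\ge B(t)-B(t_0)-\zeta.$$

Thus $b(R_e(t))\ge B(t)-(L_j+1)(1+\zeta)$, which proves (11).

*Step 2: the targets.* Let $(p,r,\Sigma)$ be the true value of node 1 on an in-tree. Its target $y$ satisfies

$$b(y)\ge\min_{1\le i\le n}b(z_i)+\tfrac14.\tag{14}$$

Indeed, $(p,r)$ encloses $\{z_1,\dots,z_n\}$ by Lemma 3. If $r\ge1/4$, then $y=p$ and (14) follows from (2).

Suppose that $r<1/4$, and let $d(x,p)\le1/4$. For every $i$,

$$d(x,N(z_i))\le\tfrac14+r+\tfrac12<1.$$

So every edge containing $x$ is incident with $N(z_i)$. Its lower vertex is $N(z_i)$ or a child of $N(z_i)$. The finite endpoints of that vertex therefore occur in every table $\Sigma_i$, and $\Sigma=S$ at these prices. Hence all edges within distance $1/4$ of $p$ are classified correctly. The score grows at unit rate along the resulting path. This gives $b(y)=b(p)+1/4$, and (14) follows from (2).

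*Step 3: the Lyapunov function.* At the start of block $m$, define

$$\Phi(m)=\min\big\{b(z_1),\dots,b(z_n),\ b(z_0)-\tfrac18\big\}.$$

Fix one of the points $z_0,\dots,z_n$. Let $\delta_q$ be the length (7) of its $q$th move in this block, taken with a plus sign for a true value and a minus sign for a false one. For an empty opinion, put $\delta_q=0$.

By (11), the corresponding opinion has score at least $B_q(\ell)-h(1+\zeta)$, where $B_q$ refers to its tree. This lower bound is at most $W$, so it survives clipping the score to $[-W,W]$. Therefore

$$\delta_q\ge\frac{B_q(\ell)-h(1+\zeta)}{8cW}.$$

The $c$ trees used by the fixed point are arc-disjoint, so their quantities $\bar u$ sum to at most $U$ at every iteration. Writing $U_m$ for the sum of $U$ over block $m$, one obtains

$$\sum_{q=1}^c\delta_q\ge\gamma_m:=\frac{(1-\rho_2)\ell-h(1+\zeta)-U_m/c}{8W}.\tag{15}$$

Put $\varphi=\Phi(m)$ if the point is a generator position, and $\varphi=\Phi(m)+1/8$ if it is $z_0$. Its initial score is at least $\varphi$. Every destination obtained from a true value has score at least $\varphi+1/8$. For a generator this follows from the definition of $\Phi$, and for $z_0$ it follows from (14).

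By induction on $q$, the score after $q$ moves is at least $\varphi+\delta_1+\dots+\delta_q$. For a false value, this follows from the Lipschitz property. For a true value, it follows from Lemma 2 and $\delta_1+\dots+\delta_q\le1/8$. Thus (15) gives

$$\Phi(m+1)\ge\Phi(m)+\gamma_m.$$

Now use $\Phi(0)=-1/8$, the first budget in (5), $h(1+\zeta)\le\eta\ell/2$, and $\ell/2\le W\le\ell$. They yield

$$\Phi(m)\ge-\frac18+\frac{m\eta\ell/2-A/c}{8W}\ge-\frac18+\frac{\eta m}{16}-\frac{A}{4c\ell}.\tag{16}$$

*Step 4: the dispatch error.* Every order satisfies

$$|\pi_i(I,\theta)-P_i^*|\le\tfrac13M_i\,2^{-b(I)}.\tag{17}$$

To see this, let $j_0\ge1$ be the depth of the last unbounded vertex on the true ray. Its finite endpoint has modulus $2^{j_0-1}-1\le|\lambda^*|$, so $2^{j_0}\le2\Lambda$. The vertex of the true ray at depth $j>j_0$ has length $2^{2j_0-j}$. Write $\mu=\mu(I)$ and $b=b(I)\le\mu$. There are three cases.

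- If $\mu>j_0$, both endpoints of $I$ are within $2^{2j_0-\mu}\le4\Lambda^22^{-b}$ of $\lambda^*$.
- If $\mu\le j_0$ and $I$ is bounded, its endpoints have modulus at most $2^{|I|}=2^{2\mu-b}\le4\Lambda^22^{-b}$. Also $1\le2^{j_0-b}\le2\Lambda2^{-b}$, so $|\lambda^*|\le2\Lambda^22^{-b}$. Both endpoints are therefore within $6\Lambda^22^{-b}$ of $\lambda^*$.
- If $I$ is unbounded, then $\mu\le j_0$, and again $1\le2\Lambda2^{-b}$.

In the first two cases, (17) follows because $s_i$ is $1/\sigma$-Lipschitz. In the third, it follows from $\pi_i=P_i(0)$.

The order in use during block $m=\lfloor k/\ell\rfloor$ satisfies $d(I,z_i)\le1$. For $m=0$, take it to be $(\mathbf R,0)$. Hence $b(I)\ge\Phi(m)-1$. Combining (16) and (17) with $m\ge k/\ell-1$ and $2^{1+1/8+1/16}<3$ proves (10). Formula (8) gives $P_i(k)\in\Omega_i$, which completes (i).

*Step 5: operation without attack.* In a block with no tampered slot, induction on $L_i$ in (6) shows that $X_i(t)$ is empty for $t<L_i$. For $t\ge L_i$, it has the true value and weight $t+1-L_i$. Each transmitted opinion thus triggers only at $t=L_i$. An arc carries at most two opinions and has $\lceil\ell/\tau\rceil-1$ refreshes, which proves (ii).

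If no slot is ever tampered with, all final opinions are true and have weight at least $W$. By induction, all generators share one position $z(m)$ in block $m$, and both this position and the guide point lie on the true ray.

The order formed at the end of block $m$ has $I=N(z(m))$, which contains $\lambda^*$. If $I$ is bounded, (4) and (9) give $\sum_i\pi_i=P_D$. If it is unbounded, the same equality follows from the initial balance. This order is read one block later, when $d(I,z_i)\le1/2+2/8<1$, so all generators adopt it. They also all adopt the initial order. This proves (iii). ∎

### 3.3. Sharpness and consequences

Consider now any deterministic algorithm, with unlimited memory, messages of any size, and full knowledge of $G$ and $P_D$. Silence counts as a possible message. What a node sends or outputs at iteration $k$ depends on its own cost and on what it received before $k$.

Let $Q\subset V$ be a nonempty proper subset with exactly $c_G$ leaving arcs. Define two instances with $\Omega_i=\mathbf R$. In the first, $C_i(P)=P^2/2$ for all $i$. In the second, one node of $Q$ has cost $P^2/2+nP$ instead. Every node outside $Q$ has optimal output $P_D/n$ in the first instance and $P_D/n+1$ in the second.

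The next theorem adapts the standard cut argument for network errors [14,22] and the two-generals argument [8].

**Theorem 2.** *Every such algorithm has the following limitations.*

*(a) On one of the two instances, convergence to the optimum fails under an attack that falsifies only the $c_G$ arcs leaving $Q$, and only at every second iteration. The same holds for permanent jamming of these arcs. Hence convergence cannot be guaranteed under Assumption 3 when $\rho_1+\rho_2\ge1$.*

*(b) Suppose that in both unattacked runs at most $\phi k+O(1)$ packets cross the cut during the first $k$ iterations, counting both directions. Then convergence to the optimum fails on one instance under an attack with at most $2\phi k+O(1)$ tampered slots up to each time $k$.*

*(c) If both unattacked runs converge to the optimum, then jamming finitely many slots causes $\sum_iP_i(k)\ne P_D$ for some $k$ on one instance.*

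**Proof.** (a) Construct the two runs together. At even iterations, replace the messages leaving $Q$ in the first run by those of the second. At odd iterations, do the reverse. By induction, the nodes outside $Q$ receive the same data in both runs. They produce the same outputs, which cannot converge to both optima. Permanent jamming also makes their data identical.

If $\rho_1+\rho_2\ge1$, take $u_e=\rho_1a_e$ and $g_e=\rho_2a_e$. The jamming attack satisfies (5) with $A=\zeta=0$. The falsification attack satisfies it with $A=\rho_1c$ and $\zeta=\rho_2$.

(b) Run the second instance. Across the cut, deliver to $Q$ what it receives in the second unattacked run, and to $V\setminus Q$ what it receives in the first. Each side then behaves as in its respective run. Tampering is needed only where one of these runs has a packet. The outputs outside $Q$ equal those of the first unattacked run, so either that run or the attacked run fails.

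(c) Suppose that balance always holds, and fix an instance and a time $k$. For $t=k-1,\dots,0$, additionally jam first the arcs leaving $Q$ at time $t$, and then the arcs entering $Q$ at time $t$. Each addition leaves the sending side's information before time $k$ unchanged, because all later slots across the cut before time $k$ are already jammed. That side's total output at time $k$ is unchanged. By balance, so is the other side's.

Thus the total output outside $Q$ at time $k$ in the unattacked run equals its value under complete jamming of the cut. The latter is the same for both instances. Letting $k\to\infty$ gives a contradiction. ∎

**Corollary 1.** *Let Assumptions 1 and 2 hold.*

*(a) Suppose that at most $fk+O(1)$ arc–iteration pairs are falsified up to each time $k$, and all other copies are correct. A deterministic algorithm can guarantee exponential convergence if and only if $f<c_G/2$.*

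*(b) Suppose that the attacker controls all arcs during at most $pk+O(1)$ of the first $k$ iterations, and none otherwise. Such a guarantee is possible if and only if $p<1/2$.*

*(c) Suppose that on each arc the costs $a_e(k)$ are independent and identically distributed in time, with mean less than one. For all sufficiently large $\ell$, algorithm (A)–(D) converges exponentially almost surely.*

**Proof.** For (a), apply Theorem 1 with $c=c_G$ and $\rho_1=2f/c_G$. For (b), take $c=1$ and $\rho_1=2p$. In both cases $u_e=a_e$ and $g_e=0$, and necessity follows from Theorem 2(a).

For (c), choose $\rho_2<1$ above all the means, and put $\rho_1=(1-\rho_2)/2$. Divide time into windows of length $H$. On each arc, assign a window's costs to $g_e$ if their sum is at most $\rho_2H$, and to $u_e$ otherwise. The second budget holds with $\zeta=2H$.

The probability of assignment to $u_e$ tends to zero as $H\to\infty$. For large $H$, the strong law of large numbers therefore makes the long-run average of $\sum_eu_e$ smaller than $\rho_1$. The first budget then holds with an almost surely finite $A$. ∎

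**Remark 2.** On an undirected graph with $c=c_G$, the unattacked algorithm sends at most $6c_G/\tau$ packets per iteration across a minimum cut, on average. For large $\ell$, it tolerates any given rate of tampered slots below $c_G/(2\tau)$. By Theorem 2(b), this trade-off between transmissions and protection is optimal up to an absolute constant. Theorem 2(c) shows that the exact balance in Theorem 1(iii) cannot be extended to all attacked runs.

The choice of $\ell$ uses bounds on $\eta$ and $\zeta$. A selection rule of Lepskii type [11] removes this requirement, at the price of larger packets.

**Corollary 2.** *There is one algorithm, independent of $\rho_1,\rho_2,A,\zeta$, that converges exponentially under Assumptions 1–3 whenever $\rho_1+\rho_2<1$. It sends $O(\log(k+2))$ scalars per arc at iteration $k$.*

**Proof.** For $j\ge1$, start a separate run of (A)–(D) at time $k_j=2^j$, with block length $\ell_j=2hj^2$. The attack cost of an arc is the largest of its costs in these runs. Use the output $P_i^{(j)}$ of run $j$ only from time $K_j=10jk_j$ onward. Put $r_j(k)=2^{-k/(64j\ell_j)}$, which increases with $j$.

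If $j\ge\max\{1/\eta,1+\zeta\}$, Theorem 1 applies to run $j$ with $A+ck_j$ in place of $A$. For $k\ge K_j$, it gives

$$|P_i^{(j)}(k)-P_i^*|\le M_i2^A\,2^{-(k-(4j+1)k_j)/(16j\ell_j)}\le M_i2^Ar_j(k)^2.$$

Since $r_j(K_j)\to0$, there is an index $j^*$ such that this error is at most $r_j(k)$ for all $j\ge j^*$ and $k\ge K_j$.

Before time $K_1$, node $i$ outputs $P_i(0)$. Afterwards, let $J$ be the largest index in use and set $y_J=P_i^{(J)}(k)$. For $j=J-1,\dots,1$, let $y_j$ be the projection of $P_i^{(j)}(k)$ onto $[y_{j+1}-2r_{j+1},\,y_{j+1}+2r_{j+1}]$. The node outputs $y_1$.

For $k\ge K_{j^*}$, downward induction gives $y_j=P_i^{(j)}(k)$ for $j^*\le j\le J$. Each remaining projection gives a point within $2r_{j^*}(k)$ of the preceding one. Hence $|y_1-P_i^*|\le2j^*r_{j^*}(k)$, which decays exponentially. ∎

## 4. Illustrative results

Consider a unit-weight undirected ring of $n\ge3$ generators with smooth, strongly convex costs and no limits. The figures below follow from the theorems and are not simulation results.

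**Case 1: Performance under attack.** Here $c_G=2$. The two directions around the ring supply the trees, with $h=n-1$. The classical per-round condition $2f+1\le c_G$ allows no corrupted link. Corollary 1 allows any average below one falsified arc per iteration.

For example, take $n=6$ and $f=3/4$. Then $\eta=1/4$, and $\ell=40$ is admissible. The bound (10) halves every 2560 iterations, whatever values are injected. The numerical constants have not been optimized.

**Case 2: Algorithm comparison.** In [10], $P_i(k)$ is a nonconstant affine function of the copy of a neighbor's auxiliary variable. By falsifying one arc at the times $k=2^j$, an attacker can set $P_i(k)=P_i^*+1$ infinitely often. That algorithm therefore fails under an attack of density zero.

Without attack, the factor $\nu$ in the proof of [10, Theorem 1] satisfies

$$1-\nu\le\frac{\sigma\lambda_2^2}{16\,\Theta\lambda_{\max}^2}.$$

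Here $\Theta$ bounds the second derivatives of the costs, and $\lambda_2,\lambda_{\max}$ are the extreme positive Laplacian eigenvalues. On the ring, that estimate needs at least of order $n^4\Theta/\sigma$ iterations to halve.

With $c=1$, $h=\lfloor n/2\rfloor$ and $\ell=\tau=2h$, the bound (10) halves within $16n$ iterations, using at most 32 packets per arc. The independence from the costs is inherited from bisection [19]. Theorem 1 shows that it survives every attack level below the threshold.

## 5. Conclusion

For strongly convex costs and honest, synchronized generators on a fixed strongly connected digraph with precomputed trees, reliable communication is not needed for exponentially convergent event-triggered dispatch. In the attack model (5), a deterministic guarantee is possible exactly when $\rho_1+\rho_2<1$. For pure falsification, the threshold is half of a minimum cut per iteration. The analysis assumes exact real-valued packets. Reaching the same threshold with a fixed number of bits per packet, or without precomputed trees, is not addressed here.
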